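# The quantum speedup for recommendation systems on sparsely observed Gaussian low-rank data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang dequantized Kerenidis and Prakash's quantum recommendation system under the assumption that a constant fraction of the preference matrix is known. We study the much smaller sampling rates of matrix completion, for an $n\times n$ matrix of rank $k$ with Gaussian factors. The user being served has rated a random half of the products. Every other user need only have rated $\operatorname{poly}(k,\log n)$ random products. Ratings are stored in sorted lists with no further preprocessing.

For every spectrum, we give a classical algorithm that recommends in time $k^{O(\log k)}\operatorname{polylog}(n)$, while a quantum algorithm takes time $\operatorname{poly}(k,\log n)$. We prove that a superpolynomial gap is unavoidable. For an explicit spectrum, and with $\operatorname{poly}(k,\log n)$ ratings per user, a classical algorithm needs $n^{1/2-o(1)}=k^{\Omega(\log k/\log\log k)}$ queries to find even one unrated product that is noticeably better than a random one. If each database rating is reported as a single very noisy bit, the bound $n^{1/2-o(1)}$ holds at polylogarithmic rank, so the speedup is exponential.

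The main idea is that third moments of ratings let a local algorithm multiply two matrix polynomials by crossing one edge of the rating graph. The lower bound shows that one edge cannot accomplish much more.

## 1 Introduction

### 1.1 Quantum Machine Learning

Kerenidis and Prakash [KP17] gave a quantum algorithm that recommends a product in time polynomial in the rank $k$ of the preference matrix and polylogarithmic in its dimension $n$. Tang [Tan19] tried to prove that this speedup is exponential, and instead found a classical algorithm that is only polynomially slower. That method now covers much of low-rank quantum machine learning (QML) [CGL+22, BT24]. For well-conditioned problems, the remaining worst-case gap is quartic [CHKO26].

Tang's recommendation system needs a constant fraction $p$ of the matrix to be known, whereas matrix completion works at $p=\operatorname{poly}(k,\log n)/n$ [CR09, KMO10]. Tang singles out this assumption as impractical, and separately asks whether any QML algorithm has a provably exponential speedup. We show that the two issues are connected. At the sampling rate of matrix completion, the quantum speedup for recommendation is provably superpolynomial on a standard random model of data.

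**Why sparse data is different.** The dequantized algorithms read a small submatrix of the input. When $p$ is tiny, that submatrix is nearly empty, and their cost grows polynomially in $1/p$. A fast classical algorithm sees only trees in the graph of known ratings, so it never finds two users with two rated products in common. A quantum algorithm can use the sparse-matrix form of singular value transformation [GSLW19], whose cost does not grow with $1/p$.

**What is known about sparse matrices.** A degree-$r$ polynomial of a sparse matrix can be applied classically in time exponential in $r$ [GL22]. Recommendation calls for $r=\operatorname{poly}(k)$, so this approach takes time $\exp(\operatorname{poly}(k))$. Exponential cost is necessary for worst-case sparse matrices [MS24, GL24]. Other exponential query separations come from welded trees [CCD+03] and hierarchical graphs [BLH23]. In all of these, the hardness is built into the graph. In our setting the graph is uniformly random, and so are the singular vectors. Exponential advantages are also known for a different resource, streaming memory [ZZN+26].

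**What we find.** On Gaussian low-rank data with numerical ratings, the classical dependence on $k$ is neither polynomial nor exponential. In the worst case over spectra, it lies between $k^{\Omega(\log k/\log\log k)}$ and $k^{O(\log k)}$. To our knowledge, this is the first unconditional superpolynomial quantum query speedup for recommendation in a standard latent factor model.

### 1.2 Recommendation Systems

Each user and each product has an independent Gaussian vector of $k$ latent factors, and a rating is a weighted inner product of two such vectors. This is the model behind probabilistic matrix factorization [SM08], and it is the Gaussian counterpart of the random orthogonal model of matrix completion [CR09]. As in [KP17, Tan19], recommending means drawing an $\ell^2$-norm sample from one user's full row of preferences.

Three assumptions limit our results.

1. We keep the constant sampling rate of [Tan19] for the one user being served, and drop it for all the others. This row could also be any other linear signal that is measured on half the catalogue.
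2. Both kinds of algorithm read the same lists of ratings, which are not preprocessed. A classical system that first spends time polynomial in $n$ on a singular value decomposition can recommend quickly, just as it can in the setting of [KP17].
3. Our algorithms work for every spectrum. The lower bound uses one particular spectrum, with a long flat tail and a smaller number of stronger factors.

Earlier algorithms at these sampling rates process all the data [KMO10], or grow neighborhoods until they intersect [BCSY17]. Both approaches take time polynomial in $n$.

### 1.3 Algorithm Sketch

The following informal statements are for constant error in the model above, with $\operatorname{poly}(k,\log n)$ ratings per user.

**Theorem 1 (informal).** *Given numerical ratings, a classical algorithm recommends in time $k^{O(\log k)}\operatorname{polylog}(n)$.*

**Theorem 2 (informal).** *Given numerical or one-bit ratings, a quantum algorithm recommends in time $\operatorname{poly}(k,\log n)$.*

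**Theorem 3 (informal).** *There is a spectrum of rank $k=\exp(\Theta(\sqrt{\log n\log\log n}))$ on which a classical algorithm needs $n^{1/2-o(1)}$ queries to output an unrated product noticeably better than a random one. For one-bit ratings, there is such a spectrum of rank $\operatorname{polylog}(n)$.*

Our one-bit ratings are very noisy: a typical bit has bias about $1/\log^2 n$.

To describe the classical algorithm, write a rating as $y=\langle u,Jv\rangle$ and put $H=J^2$. Averaging over neighbors multiplies by $J$, which raises the degree of a polynomial by only one. Suppose, however, that we can estimate a quadratic form $\langle v,Pv\rangle$ at each neighbor $v$ of $u$. Its joint third cumulant with itself and $y^2$ is $8\langle u,HP^2u\rangle$. So crossing one edge squares $P$. This lets us run the Newton–Schulz iteration $P\mapsto 2P-HP^2$ for inverting $H$ [Sch33] on a tree of depth $O(\log k)$ and branching $\operatorname{poly}(k)$. No latent vector is ever recovered.

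Theorem 2 is a routine combination of spectral bounds for subsampling [AM07] with block-encodings [GSLW19]. The observation that a quantum walk survives random sparsification also appears in [BLH23].

For Theorem 3, we resample the latent vector of the recommended product while preserving many of its spectral moments. We then adjust the latent vectors around it so that the observed ratings do not change. Each step outward preserves fewer moments, but an adjustment is rarely needed, so the changes die out along every explored path before the moments run out. The argument draws on disagreement percolation [BM94], signal decay in noisy circuits [ES99], and moment matching for spectral lower bounds [JMSS23]. Its main new ingredient is Lemma 6.2, which limits how many moments one edge can reveal.

### 1.4 Further Questions

Our exponents are large and unoptimized, and a factor of $\log\log k$ separates the exponents in Theorems 1 and 3. The lower bound uses repeated singular values, and we do not know whether it holds for power-law spectra. The classical algorithm uses exact Gaussian moment identities, so it is natural to ask which other latent distributions allow it. Finally, we have not treated the case where the user being served also has very few ratings.

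## 2 Definitions

Logarithms are natural unless marked otherwise. The notation $\|\cdot\|$ means Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. Arithmetic on input values takes unit time. We assume $k\ge2$, $\varepsilon\in(0,1/2]$, and $n$ larger than an absolute constant. We set $\Lambda=\log^2 n$.

### 2.1 Preference Matrix

Let $J$ be a nonnegative diagonal $k\times k$ matrix with $\|J\|_F=1$, and let $H=J^2$. Users $0,1,\dots,n$ and products $1,\dots,n$ have independent latent vectors $u_i,v_j\sim N(0,I_k)$. User $0$ is the one being served. For $i,j\in[n]$, put
$$T_{ij}=\langle u_i,Jv_j\rangle,\qquad w=Ju_0,\qquad t_j=\langle w,v_j\rangle .$$
Every rating is symmetric with variance one. It also has exponential tails, because $\mathbb E e^{T_{ij}/2}=\prod_a(1-J_{aa}^2/4)^{-1/2}\le2$.

Each pair $(i,j)\in[n]^2$ is observed independently with probability $p=d/n$, where $d\ge\log^2n$ is an integer. The *database* $A$ is zero on unobserved pairs. On observed pairs, it holds one of two kinds of rating.

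- *Numerical ratings:* $A_{ij}=T_{ij}$.
- *One-bit ratings:* $A_{ij}\in\{\pm\Lambda\}$ is drawn independently, with mean equal to $T_{ij}$ clipped to $[-\Lambda,\Lambda]$.

User $0$ has rated each product independently with probability $1/2$. Set $b_j=2t_j$ for rated products and $b_j=0$ for the others, which we call *new*.

### 2.2 Sampling

For a nonzero vector $x$, let $\mathcal D_x(j)=x_j^2/\|x\|^2$. Our ratings are centered, so we add one before sampling, to favor liked products over disliked ones. This raises the rank by at most one.

**Definition.** An algorithm *recommends with error $\varepsilon$* if, with probability at least $1-\varepsilon$ over the instance, its output distribution is within total variation distance $\varepsilon$ of $\mathcal D_{\mathbf 1+t}$.

When $\|w\|\approx1$, a sample from $\mathcal D_{\mathbf 1+t}$ has $t_j>0$ about $90\%$ of the time.

Let $\mathcal G$ be the event that all of the following hold:

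- every $|T_{ij}|$ and $|t_j|$ is at most $\Lambda$;
- every row and column of $A$ has between $d/2$ and $2d$ observed entries;
- $\|\mathbf 1+t\|\ge\sqrt n/2$.

Then $\Pr[\mathcal G]=1-O(1/n)$. This follows from the tail bound above, a Chernoff bound, and Chebyshev's inequality for $\sum_jt_j$.

**Lemma 2.1.** *On $\mathcal G$, if $\|\hat t-t\|^2\le\delta n$ with $\delta\le1/16$, then $\|\mathbf 1+\hat t\|\ge\sqrt n/4$ and $\|\mathcal D_{\mathbf 1+\hat t}-\mathcal D_{\mathbf 1+t}\|_{TV}\le4\sqrt\delta$.*

*Proof.* Use the triangle inequality and the bound $\|\mathcal D_x-\mathcal D_y\|_{TV}\le2\|x-y\|/\|x\|$ from [Tan19, Lemma 4.1]. ∎

### 2.3 Low-Rank Approximations

One way to obtain $\hat t$ is to project $b$ approximately onto the large singular vectors of $A$. The proof is in Appendix A.

**Proposition 2.2.** *Let $\delta\in(0,1/2]$ and $d\ge(k\delta^{-1}\log n)^{C_0}$, for a large constant $C_0$. Put*
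$$B=\frac{A}{2d\Lambda},\qquad r=\Big\lceil \frac{4\Lambda^2k}{\delta^2}\Big\rceil,\qquad \hat t=b-(I-B^TB)^rb .$$
*For either kind of rating, $\|\hat t-t\|^2\le\delta n$ with probability $1-O(\delta)$.*

## 3 Data Structure

The observed pairs form a bipartite graph on users $1,\dots,n$ and the products. Each vertex stores a sorted list of its neighbors and the corresponding ratings. The vector $b$ is stored in an array. The quantum algorithm reads this memory in superposition.

A classical *probe* of a vertex returns its entire list, together with $b_j$ if the vertex is a product $j$. A lower bound on probes is therefore a lower bound on memory reads. One probe answers any entry, norm or sampling query of [Tan19] about a single row or column. Sampling from $b$, or sampling a row by its norm, can be done by rejection sampling. The two global numbers $\|A\|_F$ and $\|b\|$ are concentrated around values determined by $J$, $u_0$, $n$ and $d$. Neither algorithm is given their exact values.

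Call a vertex *seen* once it has been probed or has appeared in a probed list. In the *forest model*, probing an unseen vertex starts a new tree, and every vertex has $\operatorname{Bin}(n,p)$ children with fresh latent vectors. Ratings are generated as before.

**Lemma 3.1.** *Consider a classical algorithm that makes $Q\ge1$ probes. Except with probability $O(Q^2d^2/n)$, it sees at most $3Qd$ vertices, and no list, when first probed, contains a previously seen vertex other than the parent. Its run can be coupled with a run in the forest model so that, outside this exceptional event, the runs and the latent vectors of seen vertices agree.*

*Proof.* When $x$ is first probed, toss $n$ coins of bias $p$, indexed by the vertices on the other side. In the forest, each head creates a child with that name. In the real graph, use the same coins for the pairs $(x,x')$ with $x'$ not yet probed. As long as no head has fallen on a seen vertex, the real list consists of the parent of $x$, if any, and unseen vertices. The data of these unseen vertices is independent of the past, so the runs agree.

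Halt both runs if a head falls on a seen vertex or if a probe produces more than $2d$ heads. Until then, at most $3Qd$ vertices are seen. The probability of halting is at most $Q\cdot3Qd\cdot p+Qe^{-d/3}$. ∎

## 4 Main Algorithm

Throughout this section the ratings are numerical. In formulas, we identify a vertex with its latent vector.

### 4.1 Gaussian Moments

For a symmetric matrix $P$, write $\bar P(v)=\langle v,Pv\rangle-\operatorname{tr}P$.

**Lemma 4.1.** *For $v\sim N(0,I_k)$ and fixed vectors $a,a'$,*
$$\mathbb E\big[\bar P(v)\langle a,v\rangle\langle a',v\rangle\big]=2\langle a,Pa'\rangle,\qquad 
\mathbb E\big[\bar P(v)^2(\langle a,v\rangle^2-\|a\|^2)\big]=8\langle a,P^2a\rangle .$$

*Proof.* Diagonalizing $P$ gives $\mathbb E\bar P^2=2\operatorname{tr}P^2$ and $\mathbb E\bar P^3=8\operatorname{tr}P^3$. Polarizing gives $\mathbb E\bar P\bar C=2\operatorname{tr}PC$ and $\mathbb E\bar P^2\bar C=8\operatorname{tr}P^2C$ for symmetric $C$. Take $C=(aa'^T+a'a^T)/2$ in the first identity and $C=aa^T$ in the second. ∎

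### 4.2 Finding an Approximate Inverse

Define $P_0=H$ and $P_{s+1}=2P_s-HP_s^2$. By induction,
$$I-HP_s=(I-H^2)^{2^s},\qquad 0\preceq HP_s^2\preceq P_s. \tag{1}$$
For $\delta\in(0,1/2]$ and a large constant $C_1$, set
$$S=\lceil2\log_2(k/\delta^2)\rceil,\qquad q=\lceil C_116^S/\delta^2\rceil .$$

The routine Next$(x)$ finds the first unvisited neighbor of $x$, marks it visited, and returns it along with the rating on the edge. If there is no such neighbor, the run is *exhausted*.

> **Algorithm 1: Form$(x,s)$**
>
> 1. If $s=0$, get $(x_1,y_1)$ from Next$(x)$ and return $y_1^2$.
> 2. Otherwise, repeat the following $q$ times.
>    - Get $(x_1,y_1),\dots,(x_4,y_4)$ from four calls to Next$(x)$.
>    - Let $Z_1,Z_1'$ be the results of two separate calls to Form$(x_1,s-1)$.
>    - Let $Z_2=$ Form$(x_2,s-1)$ and $Z_3=$ Form$(x_3,s-1)$.
>    - Set $W=(Z_1-Z_2)(Z_1'-Z_3)(y_1^2-y_4^2)$.
> 3. Return $2\cdot$Form$(x,s-1)-\frac18\overline W$, where $\overline W$ is the mean of the $q$ values of $W$.

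The vertices visited depend only on the graph, and not on the ratings. Fix a graph on which the run is not exhausted. Each call to Next$(x)$ then supplies a fresh Gaussian vector $v$, of which we observe $\langle Jx,v\rangle$.

Write $\nu(x)=\langle x,Hx\rangle$ and $K_s=2\cdot4^s$.

**Proposition 4.2.** *For $s\le S$, the output $Z$ of Form$(x,s)$ satisfies*
$$\mathbb E[Z\mid x]=\langle x,P_sx\rangle,\qquad \mathbb E[Z^2\mid x]^{1/2}\le K_s\,\nu(x).$$

*Proof.* For $s=0$, both claims hold because $y_1\sim N(0,\nu(x))$ given $x$. Assume they hold for $s<S$, and consider one value $W$ in Form$(x,s+1)$. Given $x$ and $x_1$, its three factors are independent. Hence
$$\mathbb E[W\mid x,x_1]=\bar P_s(x_1)^2\big(\langle Jx,x_1\rangle^2-\|Jx\|^2\big).$$
Lemma 4.1 gives $\mathbb E[W\mid x]=8\langle x,HP_s^2x\rangle$, which proves the first claim.

Given all four neighbors, the first two factors of $W$ are independent. So
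$$\mathbb E[W^2\mid x]\le K_s^4\,\mathbb E\big[(\nu(x_1)+\nu(x_2))^2(\nu(x_1)+\nu(x_3))^2(y_1^2+y_4^2)^2\,\big|\, x\big].$$
Each $\nu(x_i)$ is a convex combination of $\chi_1^2$ variables, so its moments of any fixed order are bounded by constants. By Hölder's inequality, $\mathbb E[W^2\mid x]=O(K_s^4\nu(x)^2)$.

By (1) and the inductive hypothesis, $0\le\langle x,HP_s^2x\rangle\le\langle x,P_sx\rangle\le K_s\nu(x)$. The $q$ values of $W$ are independent given $x$. The triangle inequality in $L^2$ therefore gives
$$\mathbb E[Z^2\mid x]^{1/2}\le\big(2K_s+K_s+O(K_s^2/\sqrt q)\big)\nu(x)\le4K_s\nu(x)$$
when $C_1$ is large enough. ∎

### 4.3 Proof of Theorem 1

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $J$ and every $d$ with $(k\varepsilon^{-1}\log n)^C\le d\le n$. Given numerical ratings in the model of Section 2.1, a classical algorithm that knows only $n,d,k,\varepsilon$ recommends with error $\varepsilon$ in time*
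$$(k/\varepsilon)^{O(\log(k/\varepsilon))}\operatorname{polylog}(n).$$

*Proof.* Take $\delta=c\varepsilon^2$ for a small constant $c$. Let $\hat t_j$ be the output of the following deterministic routine.

> **Algorithm 2: Predict$(j)$**
>
> 1. Start with only $j$ marked as visited.
> 2. Repeat the following $q$ times.
>    - Get a user and rating $(i,y)$ from Next$(j)$.
>    - Get $(j_1,y_1)$ and $(j_2,y_2)$ from two calls to Next$(i)$.
>    - Set $Y=\frac12\,y\,y_1\,b_{j_1}\big(\text{Form}(j_1,S)-\text{Form}(j_2,S)\big)$.
> 3. Return the mean of the values of $Y$, or $0$ if the run was exhausted.

A run visits at most $X=(O(q))^{S+1}=(k/\varepsilon)^{O(\log(k/\varepsilon))}$ vertices. If $n\le X^5/\delta^2$, we can afford to compute the vector in Proposition 2.2 explicitly, and Lemma 2.1 finishes the proof. So assume $n>X^5/\delta^2$.

**Correctness.** We first bound the probability of exhaustion. With probability $1-O(1/n)$, every list has at least $d/2$ entries. If $d>2X$, no such list can be exhausted. Suppose instead that $d\le2X$. Each vertex is asked for at most $8qS+2\le d/2-1$ neighbors, so Lemma 3.1 rules out exhaustion except with probability $O(X^4/n)$. In both cases the probability is $O(\delta^2)$. Exhaustion depends only on the graph, so it contributes $O(\delta^2)$ to $\mathbb E(\hat t_j-t_j)^2$.

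Now fix a graph on which the run is not exhausted. The conditional mean of $b_{j_1}$ is $\langle w,v_{j_1}\rangle$. Proposition 4.2 and Lemma 4.1 give
$$\mathbb E[Y\mid w,v_j,u_i]=\langle u_i,Jv_j\rangle\langle Ju_i,P_Sw\rangle,\qquad 
\mathbb E[Y\mid w,v_j]=\langle HP_Sw,v_j\rangle .$$
By Proposition 4.2 and Hölder's inequality, $\mathbb EY^2=O(K_S^2)$. The values of $Y$ are independent given $w$ and $v_j$, so (1) implies
$$\mathbb E(\hat t_j-t_j)^2\le O(K_S^2/q)+\operatorname{tr}\big(H(I-H^2)^{2^{S+1}}\big)\le O(\delta^2)+k2^{-S/2}=O(\delta^2).$$
Here we used $\lambda e^{-2^{S+1}\lambda^2}\le2^{-S/2}$ for $\lambda\ge0$.

By Markov's inequality, $\|\hat t-t\|^2\le\delta n$ with probability $1-O(\delta)$. Clip each $\hat t_j$ to $[-\Lambda,\Lambda]$. On $\mathcal G$, this cannot increase the error. To recommend, repeatedly pick a uniform $j$ and accept it with probability $(1+\hat t_j)^2/(1+\Lambda)^2$. An accepted sample has law $\mathcal D_{\mathbf 1+\hat t}$, which is within $\varepsilon/2$ of the target by Lemma 2.1.

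**Runtime.** By the same lemma, each trial is accepted with probability $\Omega(\Lambda^{-2})$. Stopping after $O(\Lambda^2\log(2/\varepsilon))$ trials adds at most $\varepsilon/2$ to the error. Each trial takes time $\operatorname{poly}(X,\log n)$. ∎

## 5 Quantum Algorithm

**Theorem 2.** *Under the conditions on $J$ and $d$ in Theorem 1, and given numerical or one-bit ratings, a quantum algorithm recommends with error $\varepsilon$ using $\operatorname{poly}(k,1/\varepsilon,\log n)$ gates and memory queries.*

*Proof.* Take $\delta=c\varepsilon^2$ and $B,r,\hat t$ as in Proposition 2.2, and assume $\mathcal G$. We first construct a block-encoding of $B$, meaning a unitary $\mathcal U$ with $\langle0|\mathcal U|0\rangle=B$, where $|0\rangle$ is the initial state of the ancillas. This is the usual construction for sparse matrices [GSLW19].

1. Given $|j\rangle$, prepare a uniform superposition over $2d$ positions in the list of $j$.
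2. Look up the entry $(i,A_{ij})$. Rotate a flag qubit so that its amplitude on $0$ is $A_{ij}/\Lambda$, or zero if the position is empty. Undo the lookup.
3. Reversibly replace $j$ and the position by $i$ and the position of $j$ in the list of $i$. Both directions of this map are computed by binary search.
4. Undo the uniform superposition over positions.

The amplitude from $j$ to $i$, with all ancillas zero, is $A_{ij}/(2d\Lambda)$.

Since $\langle0|\mathcal U^\dagger(I-|0\rangle\langle0|)\mathcal U|0\rangle=I-B^TB$, one more flag qubit gives a block-encoding of $I-B^TB$. Composing $r$ copies with fresh ancillas gives its $r$th power.

A uniform superposition and a controlled rotation prepare $b/(2\Lambda\sqrt n)$ or $\mathbf 1/(2\Lambda\sqrt n)$ on the branch where the flag is zero. An equal linear combination of three such circuits prepares
$$\frac{\mathbf 1+b-(I-B^TB)^rb}{6\Lambda\sqrt n}=\frac{\mathbf 1+\hat t}{6\Lambda\sqrt n}.$$
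By Proposition 2.2 and Lemma 2.1, with probability $1-O(\delta)$ over the instance, this branch has probability $\Omega(\Lambda^{-2})$, and measuring it gives a distribution within $\varepsilon/2$ of the target. We repeat the circuit at most $O(\Lambda^2\log(2/\varepsilon))$ times. Inverse-polynomial accuracy in the rotations suffices. ∎

## 6 Classical Lower Bound

### 6.1 The Hard Spectrum

We choose a depth $h$, a number of levels $D$, and degrees $m_0\le\dots\le m_h$ as follows.

| Ratings | $h$ | $D$ | $m_\ell$ |
|---|---|---|---|
| Numerical | $\lceil\sqrt{\log n/\log\log n}\rceil$ | $\lceil(\log n)^{2h}\rceil$ | $(h^2+2)^\ell$ |
| One-bit | $\lceil\log n\rceil$ | $\lceil\log^{10}n\rceil$ | $\ell+1$ |

Put $R=D^{1/8}$ and $\eta=n^{-h}$. In both cases, for large $n$,
$$m_h\le\sqrt D/2,\qquad D^h\ge n^2,\qquad R^2/(h\log n)\to\infty. \tag{2}$$

The matrix $J$ has $D+1$ distinct diagonal values $\sigma_a$, with multiplicities $M_a$:
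$$\sigma_0=\kappa D^{-5},\quad M_0=D^{19};\qquad\qquad \sigma_a=\kappa a/D,\quad M_a=D^5\quad(1\le a\le D).$$
Thus $k=D^{19}+D^6$. The normalization $\|J\|_F=1$ gives $\kappa=(1+O(D^{-3}))D^{-9/2}$. It follows that $\sigma_0\sqrt{M_0}=1+O(D^{-3})$, and that $\sigma_a\sqrt{M_a}=\Theta(a/D^3)$ for $a\ge1$.

Write $x^{(a)}$ for the component of $x$ in the $a$th eigenspace. With probability $1-o(1)$, we have $\|w^{(a)}\|=(1+o(1))\sigma_a\sqrt{M_a}$ simultaneously for all $a$. Fix such a $u_0$. In particular, $\|w\|=1+o(1)$.

**Types.** Let $e_a=w^{(a)}/\|w^{(a)}\|$. The *type* of a latent vector $x$ is $\tau=(\alpha,\rho)$, where
$$\alpha_a=\langle x,e_a\rangle,\qquad \rho_a=\|x^{(a)}-\alpha_ae_a\|.$$
The true rating between vertices of types $(\alpha,\rho)$ and $(\alpha^*,\rho^*)$ is
$$y=\sum_{a=0}^D\sigma_a\big(\alpha_a\alpha_a^*+\rho_a\rho_a^*\omega_a\big). \tag{3}$$
Here $\omega_a$ is the cosine between the parts of the two vectors that lie in the $a$th eigenspace and are orthogonal to $e_a$.

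In a forest, the directions of these parts at a child are uniform, and they are independent of the child's type and of all earlier vertices. Hence **in the forest model, all types and all cosines are mutually independent**. Each $\omega_a$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{M_a-1}$.

A type is *typical* if $|\alpha_a|\le R$ and $|\rho_a-\sqrt{M_a}|\le R$ for all $a$. An edge is *typical* if $|\omega_a|\le R/\sqrt{M_a}$ for all $a$. By Gaussian and spherical concentration, each condition fails with probability $O(De^{-\Omega(R^2)})$. By (2), this is at most $\eta$.

### 6.2 Crossing One Edge

Consider a vertex of type $\tau$ and one of its neighbors. The neighbor's *state* consists of its type, the cosines $\omega_1,\dots,\omega_D$, the true rating $y$, and the reported rating $\tilde y$. Let $\mu_\tau$ be the law of this state. Because (3) is symmetric, we may generate a tree outward from any one of its vertices using these laws.

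The first lemma says that a state depends only weakly on $\tau$.

**Lemma 6.1.** *Let $\tau,\tau'$ be typical. At any state arising from $\tau$, a typical neighbor and a typical edge, the density of $\mu_{\tau'}$ is at least $1-D^{-1/2}$ times the density of $\mu_\tau$.*

*Proof.* Only the conditional law of $y$ depends on $\tau$. Write (3) as $y=\beta\zeta+\xi$, where $\zeta=\sqrt{M_0}\,\omega_0$ and $\beta=\sigma_0\rho_0\rho_0^*/\sqrt{M_0}$. For both $\tau$ and $\tau'$, typicality gives $\beta=1+O(D^{-3})$ and
$$|\xi|\le(D+1)\kappa R^2+\sum_{a\ge1}O(\sigma_a\sqrt{M_a}\,R)=O(R/D).$$
In particular, $|y|\le2R$.

The conditional density of $y$ is $\beta^{-1}\psi((y-\xi)/\beta)$, where $\psi(z)\propto(1-z^2/M_0)^{(M_0-4)/2}$. For $z^2\le M_0/2$ we have $|(\log\psi)'(z)|\le2|z|$. So the two log-densities differ by $O(R^2/D)=O(D^{-3/4})$. ∎

Next, define the *summary* of $x$ at level $\ell$. For numerical ratings, it is
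$$\Phi_\ell(x)=\big(\langle J^sw,x\rangle,\ \langle J^sx,x\rangle\big)_{1\le s\le m_\ell}.$$
For one-bit ratings, it contains only the linear terms $\langle J^sw,x\rangle$. A summary depends only on the type of $x$. It omits the $s=0$ term $\langle w,x\rangle$, which is the quantity a recommendation algorithm wants to learn.

The next two lemmas are proved in Appendix A.

**Lemma 6.2.** *Let $x,x'$ have typical types, and suppose $\Phi_{\ell+1}(x)=\Phi_{\ell+1}(x')$. For a neighbor $v\sim N(0,I_k)$, the laws of $\big(\tilde y,\langle w,v\rangle,\Phi_\ell(v)\big)$ given $x$ and given $x'$ are within total variation distance $\eta$.*

**Lemma 6.3.** *There is a Markov kernel $\tau\mapsto\tau'$ on types with three properties.*

1. *It preserves $\Phi_h$.*
2. *If $\tau$ is the type of a standard Gaussian vector, then $(\tau,\tau')$ is exchangeable.*
3. *Uniformly over typical $\tau$, the value $\langle w,x'\rangle$ determined by $\tau'$ is within total variation distance $o(1)$ of $N(0,1)$.*

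We will also use a coupling that is maximal in two senses at once. Given laws $\mu,\mu'$ and a map $g$, place their common part $\mu\wedge\mu'$ on the diagonal. Then couple the two remainders so that their images under $g$ agree as often as possible. Removing the common part does not change the difference of the image measures. So the resulting pair $(Z,Z')$ satisfies
$$\Pr[Z'=Z\mid Z=z]\ge\min\Big\{1,\frac{\mu'(z)}{\mu(z)}\Big\},\qquad 
\Pr[g(Z)\ne g(Z')]=\|g_*\mu-g_*\mu'\|_{TV}. \tag{4}$$

### 6.3 Proof of Theorem 3

**Theorem 3.** *Let $J$ be as in Section 6.1, so that $k=\exp(\Theta(\sqrt{\log n\log\log n}))$ for numerical ratings and $k=\operatorname{polylog}(n)$ for one-bit ratings. Let $d\ge\log^2n$. Suppose a classical algorithm, which may know $J$ and $u_0$, makes at most $Q\ge1$ probes with $Qd=o(\sqrt n)$ and outputs a product $j$. Then, uniformly over Borel sets $E\subseteq\mathbb R$,*
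$$\Pr[j\text{ is new and }t_j\in E]=\Pr[j\text{ is new}]\cdot\Pr[N(0,1)\in E]+o(1).$$
*The probabilities are over the instance and the algorithm. In particular, the algorithm does not recommend with error $1/20$.*

At the smallest $d$ allowed by Theorem 2, we have $d=n^{o(1)}$. For numerical ratings, the quantum time is then $\operatorname{poly}(k)$, while the classical time is at least $n^{1/2-o(1)}=k^{\Omega(\log k/\log\log k)}$. For one-bit ratings, the quantum time is $\operatorname{polylog}(n)$ and the classical time is at least $n^{1/2-o(1)}$.

*Proof.* By adding one probe, assume that the output has been probed. By Lemma 3.1, we may work in the forest model and assume that at most $\sqrt n$ vertices are seen. Draw the whole forest in advance. Fix its shape, the vertex names, the set of rated products and the algorithm's coins. Let $X$ be the remaining random configuration, and let $\operatorname{out}(X)$ be the output.

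**Resampling a product.** Fix a new product $j$ in the forest. We construct a second configuration $X'$, working outward from $j$ and leaving the other trees unchanged.

Draw $\tau_j'$ from $\tau_j$ using Lemma 6.3. Now let $v$ be at distance $s\ge1$ from $j$, and suppose the preceding vertex has types $\tau$ in $X$ and $\tau'$ in $X'$. Couple $\mu_\tau$ and $\mu_{\tau'}$ as in (4), using the map
$$g_s=\big(\tilde y,\ \langle w,v\rangle,\ \Phi_{\max(h-s,0)}(v)\big).$$
Draw the state of $v$ in $X'$ from this coupling, conditioned on its state in $X$, using fresh randomness. Once the two types of a vertex agree, everything beyond that vertex agrees.

Given $(\tau_j,\tau_j')$, the configuration $X'$ has the law of the model conditioned on $j$ having type $\tau_j'$. Exchangeability therefore gives
$$(X',\tau_j)\overset{d}{=}(X,\tau_j'). \tag{5}$$

**Bad paths are rare.** Consider a path of length at most $h$ starting at $j$. Call it *bad* if any of the following happens:

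- one of its vertices has an atypical type in $X$ or $X'$;
- one of its edges is atypical in $X$;
- at some step $s$, the two values of $g_s$ differ.

Define the *risk* of the path to be the probability that it is bad, given $X$. This is a function of the data along the path alone. We use the same function for directed paths starting at any vertex.

For a fixed path, the expected risk is $O(h\eta)$. Indeed, $X$ and $X'$ have the same law, so each type and edge is atypical with probability at most $\eta$. If nothing has gone wrong before step $s$, the preceding types are typical and share $\Phi_{h-s+1}$. By Lemma 6.2 and (4), the values of $g_s$ then differ with probability at most $\eta$.

The algorithm chooses its paths adaptively, so we need a union bound. Number the seen vertices in order of discovery. Each brings a fresh type and fresh randomness for the edge to its parent. After adding dummy values for roots and unused indices, this is an i.i.d. sequence of length $\lfloor\sqrt n\rfloor$.

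A seen path corresponds to a tuple of distinct indices. Each edge of the path uses the randomness of its later endpoint, and no two edges have the same later endpoint. For any fixed tuple with these properties, the associated data has exactly the law of a fixed path. There are at most $2n^{(h+1)/2}$ such tuples for paths of length at most $h$. Hence
$$\mathbb E\sum_{\substack{\text{seen directed paths }\gamma\\ \text{of length}\le h}}\operatorname{risk}(\gamma)\le2n^{(h+1)/2}\cdot O(h\eta)=o(1). \tag{6}$$

**The algorithm rarely notices.** Fix $X$ with $\operatorname{out}(X)=j$. The algorithm has read only reported ratings on seen edges and the values $\langle w,v\rangle$ of seen rated products. It has not read $t_j$, because $j$ is new. If all the values it has read agree in $X'$, then $\operatorname{out}(X')=j$.

The seen vertices in the tree of $j$ form a connected set. Suppose no seen path from $j$ of length at most $h$ is bad. Then all values read within distance $h$ of $j$ agree. A value farther away can differ only if some seen vertex at distance exactly $h$ has changed type.

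For that to happen along a given path, the states must differ at all $h$ steps. By Lemma 6.1 and (4), each step whose data is typical has conditional probability at most $D^{-1/2}$ of differing, even given $X$. So the probability that the path is not bad and its endpoint changes type is at most $D^{-h/2}\le1/n$. There are at most $\sqrt n$ such paths. Summing over $j$ and using (6), we obtain
$$\sum_{j\text{ new}}\Pr[\operatorname{out}(X)=j,\ \operatorname{out}(X')\ne j]\le n^{-1/2}+o(1)=o(1), \tag{7}$$
where each term uses the configuration $X'$ built from that $j$.

**Conclusion.** Let $t_j'$ be the value of $\langle w,\cdot\rangle$ determined by $\tau_j'$. By (7) and then (5),
$$\begin{aligned}
\sum_{j\text{ new}}\Pr[\operatorname{out}(X)=j,\ t_j\in E]
&\le\sum_{j\text{ new}}\Pr[\operatorname{out}(X')=j,\ t_j\in E]+o(1)\\
&=\sum_{j\text{ new}}\Pr[\operatorname{out}(X)=j,\ t_j'\in E]+o(1).
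\end{aligned}$$
All seen types are typical, except with probability at most $\sqrt n\,\eta$. By Lemma 6.3, the last sum is therefore $\Pr[\text{the output is new}]\Pr[N(0,1)\in E]+o(1)$. Applying the same bound to the complement of $E$ proves the stated equality.

Finally, let $\phi(j)=\operatorname{sgn}(t_j)$ for new products and $\phi(j)=0$ for rated ones. We have shown that $\phi$ has mean $o(1)$ at the algorithm's output. By the law of large numbers, its mean under $\mathcal D_{\mathbf 1+t}$ tends to
$$\tfrac14\,\mathbb E_{z\sim N(0,1)}\big[\operatorname{sgn}(z)(1+z)^2\big]=1/\sqrt{2\pi}>0.39 .$$
For an algorithm that recommends with error $\varepsilon$, these two means differ by at most $4\varepsilon$. This rules out $\varepsilon=1/20$. ∎

## A Deferred Proofs

*Proof of Proposition 2.2.* Write $T=UJV^T$, where the rows of $U$ and $V$ are the latent vectors. Let $\bar U,\bar V$ be their polar factors, which have orthonormal columns.

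The singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ [Ver12, Corollary 5.35]. So, with probability $1-O(1/n)$, both $\|U-\sqrt n\bar U\|$ and $\|V-\sqrt n\bar V\|$ are $O(\sqrt{k\Lambda})$.

Condition on a matrix $T$ with entries bounded by $\Lambda$. Then $A-pT$ has independent centered entries, bounded by $2\Lambda$ and with variance at most $p\Lambda^2$. The matrix Bernstein inequality [Tro12, Theorem 1.6] gives
$$\Pr[\|A-pT\|\ge s]\le2n\exp\Big(-\frac{s^2/2}{d\Lambda^2+2\Lambda s/3}\Big).$$
Hence $\|A-pT\|=O(\Lambda\sqrt{d\log n})$ with probability $1-O(1/n)$.

Let $\mathcal G'$ be the intersection of these events with $\mathcal G$, and put $\bar B=\bar UJ\bar V^T/(2\Lambda)$. On $\mathcal G'$, both $B$ and $\bar B$ have norm at most one, and $\|B-\bar B\|=O(\sqrt{k\Lambda/d})$. Let $F=I-(I-B^TB)^r$, and define $\bar F$ in the same way from $\bar B$. Then
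$$\hat t-t=(F-\bar F)b+\bar F(b-t)-(I-\bar F)(V-\sqrt n\bar V)w-\sqrt n\,\bar V\Big(I-\frac H{4\Lambda^2}\Big)^rw .$$
We bound the four terms on $\mathcal G'$, taking $C_0$ large and using $n\ge d$.

1. The first has norm at most $2r\|B-\bar B\|\cdot2\Lambda\sqrt n\le\delta\sqrt n$.
2. Given everything except the set of rated products, the coordinates of $b-t$ are $\pm t_j$ with independent uniform signs. So the second term has mean square at most $\Lambda^2\|\bar F\|_F^2\le k\Lambda^2\le\delta^2n$.
3. The third has squared norm $O(k\Lambda\|w\|^2)$, and $\mathbb E\|w\|^2=1$.
4. If $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $H$, the fourth has mean square at most $n\sum_a\lambda_ae^{-2k\lambda_a/\delta^2}\le\delta^2n$.

Thus $\mathbb E[\mathbf 1_{\mathcal G'}\|\hat t-t\|^2]=O(\delta^2n)$, and Markov's inequality finishes the proof. ∎

*Proof of Lemma 6.2.* Write $m=m_\ell$.

**One-bit ratings.** The values $\langle w,v\rangle$ and $\Phi_\ell(v)$ carry the same information as $\Pi v$, where $\Pi$ projects onto the span of $w,Jw,\dots,J^mw$. The hypothesis gives $\Pi Jx=\Pi Jx'$. So $\mathbb E[y\mid\Pi v]=\langle\Pi Jx,v\rangle$ is the same for $x$ and $x'$.

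The conditional law of the bit is determined by the conditional mean of the clipped rating. Typicality gives $\|Jx\|,\|Jx'\|\le2$, so clipping changes the rating by $e^{-\Omega(\Lambda^2)}$ in $L^1$. The total variation distance is therefore $e^{-\Omega(\log^4n)}\le\eta$.

**Numerical ratings.** Put $L=h^2$. Orthogonal maps that commute with $J$ and fix $w$ preserve the summaries and the laws in question. After applying one to $x'$, we may assume that $x,x',w$ lie in a common subspace $\mathcal E$ made up of two dimensions from each eigenspace.

Let $g$ be the projection of $v$ onto $\mathcal E$. Then
$$\|v^{(a)}\|^2=z_a+\chi_a,\qquad z_a=\|g^{(a)}\|^2,$$
where the variables $\chi_a\sim\chi^2_{M_a-2}$ are independent of each other and of $g$. Let $G$ be the matrix with columns $Jx,w,Jw,\dots,J^mw$. Define the linear map $\Gamma z=(\sum_a\sigma_a^sz_a)_{1\le s\le m}$. The statistic in the lemma is then $(G^Tg,\ \Gamma(z+\chi))$.

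Fix a measurable test function $f$ with values in $[0,1]$, and set
$$\bar f(\theta,z)=\mathbb E_\chi f\big(\theta,\Gamma(z+\chi)\big).$$
This function is the same for $x$ and $x'$. We must show that $\mathbb E\bar f(G^Tg,z)$ changes by at most $\eta$ when $x$ is replaced by $x'$. We expand $\bar f$ in $z$ around $0$, to degree $L-1$.

*The remainder is small.* The density of $\chi_a$ is the convolution of $L$ gamma densities, each of shape $(M_a-2)/(2L)$ and scale $2$. Each factor is unimodal with maximum $O(\sqrt{L/D^5})$, so its derivative has $L^1$ norm $O(\sqrt{L/D^5})$. Placing at most one derivative on each factor shows that every partial derivative of $\bar f$ in $z$ of order $i\le L$ is bounded by $(C\sqrt{L/D^5})^i$, for a constant $C$.

Since $\|z\|_1\sim\chi^2_{2D+2}$, the expected absolute value of the Taylor remainder is at most
$$\big(C\sqrt{L/D^5}\big)^L\,\frac{\mathbb E\|z\|_1^L}{L!}
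=\big(C\sqrt{L/D^5}\big)^L\,2^L\binom{D+L}{L}
\le\big(2C(D+1)\sqrt{L/D^5}\big)^L\le D^{-L}.$$

*The Taylor polynomial has the same mean for $x$ and $x'$.* The function $\bar f(\theta,\cdot)$ is invariant under translation by $\ker\Gamma$, and so is its Taylor polynomial. That polynomial is therefore a polynomial of degree less than $L$ in the coordinates of $\Gamma z=(\langle g,J^sg\rangle)_{1\le s\le m}$. Its coefficients are bounded measurable functions of $\theta$.

It suffices to show that, for $i<L$ and $s_1,\dots,s_i\le m$, the signed measure
$$E\longmapsto\mathbb E\Big[\mathbf 1_{\{G^Tg\in E\}}\prod_{c=1}^i\langle g,J^{s_c}g\rangle\Big]$$
is the same for $x$ and $x'$. Put $N=\sum_c\epsilon_cJ^{s_c}$, acting on $\mathcal E$. The Fourier transform of the measure at $\xi$ is the derivative $\partial_{\epsilon_1}\cdots\partial_{\epsilon_i}$, at $\epsilon=0$, of
$$\mathbb E\,e^{\sqrt{-1}\langle G\xi,g\rangle+\langle g,Ng\rangle}
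=\det(I-2N)^{-1/2}\exp\Big(-\tfrac12\xi^TG^T(I-2N)^{-1}G\xi\Big).$$
This derivative depends on $x$ only through the matrices $G^TJ^sG$ with $0\le s\le(L-1)m$. Their entries that involve $x$ have the form $\langle J^{s'}x,x\rangle$ or $\langle J^{s'}w,x\rangle$, with $1\le s'\le Lm+2\le m_{\ell+1}$. These agree for $x$ and $x'$ by hypothesis.

The two expectations thus differ by at most $2D^{-L}$. By (2), this is at most $2n^{-2h}\le\eta$. ∎

*Proof of Lemma 6.3.* Use $e_0,\dots,e_D$ to identify their span with $\mathbb R^{D+1}$. This space contains $w$ and every $J^sw$. Let $\Pi$ project onto the span of $Jw,\dots,J^{m_h}w$.

Draw $\tau'$ from the law of a Gaussian vector's type, conditioned to have the same $\Pi\alpha$ and the same block norms $n_a=\alpha_a^2+\rho_a^2$ as $\tau$. This preserves $\Phi_h$ and makes $(\tau,\tau')$ exchangeable. We prove the third property in three steps.

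**The projection of $w$ is small.** A unit vector in the image of $\Pi$ has the form $f(J/\kappa)w$, where $f$ is a polynomial with $f(0)=0$ and degree at most $\sqrt D/2$. For $1\le a\le D$, we have $|f(a/D)|\le1/\|w^{(a)}\|=O(D^3)$.

The Markov brothers' inequality on $[0,1]$ gives
$$\|f'\|_\infty\le2(\deg f)^2\|f\|_\infty\le\tfrac D2\|f\|_\infty .$$
Every point of $[0,1]$ is within $1/(2D)$ of a multiple of $1/D$, so $\|f\|_\infty\le O(D^3)+\|f\|_\infty/4$. Hence $\|f'\|_\infty=O(D^4)$ and $|f(D^{-5})|=O(1/D)$. It follows that
$$|\langle w,f(J/\kappa)w\rangle|\le|f(D^{-5})|\,\|w^{(0)}\|^2+\|w-w^{(0)}\|=O(1/D).$$
Thus $\|\Pi w\|=O(1/D)$.

**The conditional law is nearly Gaussian.** On the affine space $\{\alpha':\Pi\alpha'=\Pi\alpha\}$, the density of $\alpha'$ is proportional to
$$\varphi(\alpha')=\prod_a\big(1-\alpha_a'^2/n_a\big)_+^{(M_a-3)/2}.$$
For typical $\tau$, we have $n_a=M_a(1+O(D^{-19/8}))$ and $\|\Pi\alpha\|^2\le(D+1)R^2=O(D^{5/4})$. With $\epsilon=D^{-9/4}$, this gives
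$$\varphi(\alpha')\le e^{-(1-\epsilon)\|\alpha'\|^2/2}\ \text{ everywhere},\qquad 
\varphi(\alpha')\ge e^{-(1+\epsilon)\|\alpha'\|^2/2}\ \text{ when }\|\alpha'\|\le D .$$

Let $\gamma$ be the standard Gaussian law conditioned on the same affine space. Consider the ratio $\varphi(\alpha')e^{\|\alpha'\|^2/2}$. It is $1+o(1)$ uniformly on the set $\|\alpha'\|\le D$, which has $\gamma$-measure $1-o(1)$. Its mean under $\gamma$ is at most
$$e^{\epsilon\|\Pi\alpha\|^2/2}(1-\epsilon)^{-(D+1)/2}=1+o(1).$$
So the law of $\alpha'$ is within total variation distance $o(1)$ of $\gamma$.

**The rating is nearly standard normal.** Under $\gamma$, the value $\langle w,\alpha'\rangle$ is Gaussian. Its mean is $\langle\Pi w,\alpha\rangle=O(D^{-3/8})$, and its variance is $\|w\|^2-\|\Pi w\|^2=1+o(1)$. This law is within total variation distance $o(1)$ of $N(0,1)$. ∎
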